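# Tight Problem-Dependent Regret Bounds in Infinite-Horizon Reinforcement Learning without Diameter, Span or Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for learning along a single trajectory contain a global parameter of the environment, such as its diameter, its mixing time or the span of its value function. This is true even of bounds whose dominant term is governed by a local quantity, the environmental norm $\mathbb Q^*$. We show that the global parameter can be removed, and we determine the price. Over weakly communicating MDPs with $\mathbb Q^*\le v$, the minimax regret is $\tilde\Theta(\min\{T,\ S\sqrt{vAT}+S^2A\})$. The dominant term exceeds the episodic one by a factor $\sqrt S$. We also find the optimal trade-off when no bound on $\mathbb Q^*$ is known.

The upper bounds come from a guarantee that holds in every finite MDP. For any risk tolerance $\lambda\ge1$, a simple polynomial-time algorithm collects the optimal risk-averse value of the worst starting state, up to an additive $\tilde O(\lambda S^2A)$. This too is tight.

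## 1. Introduction

A reinforcement learning (RL) agent that is never reset must live with the consequences of its exploration. Regret analyses for this setting therefore rely on a parameter that limits how far those consequences can reach. Common choices are the diameter of the Markov decision process (MDP) (Jaksch et al., 2010), its mixing time, and the span $\operatorname{sp}(h^*)$ of its optimal bias function (Bartlett & Tewari, 2009). One very unlikely transition can make any of them arbitrarily large, even if it has no effect on what happens in $T$ steps.

Maillard et al. (2014) proposed a local measure of hardness. Their *environmental norm* $\mathbb Q^*$ is the largest one-step variance of the optimal value. Zanette & Brunskill (2019) showed that it governs episodic RL: their algorithm EULER has regret $\tilde O(\sqrt{\mathbb Q^*SAT})$ plus transient terms, and is not told $\mathbb Q^*$. They asked whether the same can be done in infinite horizon, with no assumption on mixing.

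Zamir et al. (2026) recently obtained a variance-dependent dominant term for weakly communicating MDPs. Their additive term is $\operatorname{sp}(h^*)S^2A$ when the span is known and $\operatorname{sp}(h^*)^2S^3A$ when it is not. The span is unbounded among MDPs with given $S$, $A$ and $\mathbb Q^*>0$, so at any time $T$ these terms may be the larger ones. This leaves the basic question about the environmental norm open: *does a small environmental norm by itself make an MDP easy to learn, and how easy?*

We answer this question up to logarithmic factors. Our algorithm, CRAMER, is optimistic about what it has not tried and averse to the randomness it has seen. Our work

- gives, to our knowledge, the first regret bound for all weakly communicating MDPs with no diameter, span, mixing time or minimum transition probability, even inside a logarithm;
- needs only the variance of the optimal actions, so the other actions may be arbitrarily noisy;
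- shows that the minimax dominant term is $S\sqrt{\mathbb Q^*AT}$, so the episodic rate does not carry over;
- determines the cost of not knowing $\mathbb Q^*$, which unlike in the episodic setting affects the dominant term; and
- provides a tight guarantee for arbitrary finite MDPs, communicating or not, against a risk-averse benchmark.

Section 2 fixes notation and Section 3 presents the algorithm. Section 4 states the main result and outlines its proof. Section 5 gives the lower bounds and Section 6 treats special classes of MDPs. Complete proofs are in the appendix.

## 2. Preliminaries and Definitions

An MDP has $S$ states and $A$ actions. Playing $a$ in $s$ produces a reward $R\in[0,1]$ and a next state $s^+$ from an unknown joint law. We write $\mathbb E_{s,a}$ and $\operatorname{Var}_{s,a}$ for its expectation and variance. The agent knows $S$, $A$ and $T$. It starts in an arbitrary state and collects rewards $R_1,\dots,R_T$ along one trajectory.

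If the MDP is weakly communicating, there are a gain $g^*\in[0,1]$ and a bias function $h^*$ (Puterman, 1994) such that

$$g^*+h^*(s)=\max_a\mathbb E_{s,a}\big[R+h^*(s^+)\big]\qquad\text{for all }s.\tag{1}$$

We fix any solution and a maximizing policy $\pi^*$. We let $\operatorname{sp}(h^*)=\max h^*-\min h^*$ and $\mathrm{Regret}(T)=Tg^*-\sum_{t\le T}R_t$. The environmental norm and its restriction to the optimal policy are

$$\mathbb Q^*=\max_{s,a}\operatorname{Var}_{s,a}\big(R+h^*(s^+)\big),\qquad \mathbb Q^{\rm opt}=\max_{s}\operatorname{Var}_{s,\pi^*(s)}\big(R+h^*(s^+)\big)\le\mathbb Q^*.$$

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides only numerical constants and logarithms of $S,A,T,1/\delta$. We write $x_+=\max\{x,0\}$.

## 3. CRAMER

*Certified Risk-Averse Monotone Exploration in Reinforcement learning* (CRAMER) takes a risk tolerance $\lambda\in[1,T]$ and a failure probability $\delta\in(0,1)$. It uses the integers

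$$\kappa=\lceil36\lambda\rceil,\qquad B=\kappa S,\qquad L=\Big\lceil\ln\frac{8\kappa S^2AT^3}{\delta}\Big\rceil,\qquad W=50\,\kappa S^2AL^2,$$

the grid $\mathcal G=\{0,\frac1T,\frac2T,\dots,B\}$, and the nondecreasing function

$$\psi(x)=[x]-\frac{[x]^2}{4\kappa},\qquad\text{where } [x]=\max\{-2\kappa,\min\{x,2\kappa\}\}.$$

The algorithm runs in phases. A phase has a target gain $g$ and a table $V$ with one entry in $\mathcal G$ per state. The entries only decrease during the phase.

Each pair $(s,a)$ keeps a log $(R_j,s_j^+,y_j)_{j\le n}$ of its $n$ visits in the phase. Here $y_j=R_j+V(s_j^+)$ is computed at the time of the visit and never revised. For each level $i\in\{0,\dots,S-1\}$, the *drop rate* of the pair is

$$q_i(s,a)=\max_{J}\ \frac1{|J|}\Big(\sum_{j\in J}\mathbf 1\{y_j\le i\kappa\}-L\Big)_+,\tag{2}$$

where $J$ ranges over the nonempty intervals in $\{1,\dots,n\}$. With $m=V(s)+g$, the *score* of the pair is

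$$F(s,a)=\underbrace{\frac1n\sum_{j\le n}\psi\big(R_j+V(s_j^+)-m\big)}_{\text{risk-averse backup}}\ +\ \underbrace{\frac{3\kappa L}{n}}_{\text{bonus}}\ -\ \underbrace{4\kappa\sum_{i:\,(i+1)\kappa<m}q_i(s,a)}_{\text{drop penalty}}.\tag{3}$$

If $n=0$ we set $q_i(s,a)=0$ and $F(s,a)=+\infty$.

> **Algorithm 1: CRAMER**
>
> 1. Set $u\leftarrow1$ and $d\leftarrow1$. Run phases (lines 2–6) until $T$ steps have been played.
> 2. Set $g\leftarrow u-d$ and $V\equiv B$. Empty all logs.
> 3. Repeat lines 4–5 for $2W/d$ steps.
> 4. Observe the state $s$. Set $V(s)$ to the largest value in $\mathcal G$, not above its present one, for which $\max_aF(s,a)\ge0$. If there is none, the phase is *refuted*; go to line 6.
> 5. Play an action $a$ with $F(s,a)\ge0$, observe $(R,s^+)$, and append $(R,\,s^+,\,R+V(s^+))$ to the log of $(s,a)$.
> 6. If the phase was refuted, set $u\leftarrow g$ and $d\leftarrow2d$. Otherwise it is *completed*; set $d\leftarrow d/2$.

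CRAMER never solves a planning problem. It changes only the entry of the current state. Since $F(s,a)$ is nonincreasing in $V(s)$, line 4 is a binary search, and the running time is polynomial.

## 4. Main Result

The general guarantee is stated against the classical risk-sensitive criterion of Howard & Matheson (1972).

**Definition 1 (Risk-Averse Value).** For a starting state $s$, let

$$V^\lambda_T(s)=\sup_\pi\ -\lambda\ln\mathbb E^\pi_s\exp\Big(-\frac1\lambda\sum_{t\le T}R_t\Big),$$

where the supremum is over all policies, including history-dependent ones.

**Theorem 1 (High Probability Bound for CRAMER).** *Let $\mathcal E=36WL=\tilde O(\lambda S^2A)$. In every finite MDP, with probability at least $1-\delta$,*

$$\sum_{t\le T}R_t\ \ge\ \min_sV_T^\lambda(s)-\mathcal E.\tag{4}$$

*If the MDP is weakly communicating then, on the same event, $\mathrm{Regret}(T)$ is at most both*

$$\frac{\mathbb Q^{\rm opt}\,T}{2\lambda}+\mathcal E\tag{5}$$

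*and*

$$\frac{8\,(1+\operatorname{sp}(h^*))\,T}{\lambda}+\mathcal E.\tag{6}$$

The minimum over $s$ in (4) accounts for traps, since an untried action may lead anywhere. Two choices of $\lambda$ are of particular interest.

**Corollary 1.1 (No Domain Knowledge).** *In a weakly communicating MDP, the choice $\lambda=\max\{1,\sqrt{T/(S^2A)}\}$ gives, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)=\tilde O\Big(\big(1+\min\{\mathbb Q^{\rm opt},\operatorname{sp}(h^*)\}\big)\,S\sqrt{AT}\Big).$$

No additive term is needed, because for $T\le S^2A$ the regret is at most $T\le S\sqrt{AT}$.

**Corollary 1.2 (Known Variance Bound).** *If moreover $\mathbb Q^{\rm opt}\le v$, then taking $\lambda=\sqrt{vT/(S^2A)}$, clipped to $[1,T]$, gives, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)=\tilde O\big(S\sqrt{vAT}+S^2A\big).$$

### 4.1. Sketch of the Theoretical Analysis

**Certified gains.** Call a gain $g$ certified if, for some function $h$, every state has an action whose temporal difference $R+h(s^+)-h(s)-g$ has nonnegative expected utility. The utility charges for variance at a rate of order $1/\lambda$ and is flat above $2\lambda$. Each benchmark in Theorem 1 yields a certified gain, and we prove that CRAMER competes with any certified gain.

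**What removes the span?** The utility gives no extra credit for an upward jump beyond $2\lambda$. We may therefore sort the values of $h$ and shrink every gap between consecutive values to at most $2\lambda+1$, at no loss. Every certificate can thus be made to fit in $[0,B]$, whatever the span of $h^*$.

**Optimism.** If the target is below the certified gain, the table $V$ never falls below the compressed $h$, so the phase is not refuted. This step involves only the certifying actions.

**Risk aversion pays for the estimation error.** A standard analysis must control the variance of the agent's own value estimates. Here the quadratic term in $\psi$ cancels that variance, both in the estimation error and in the fluctuations of the realized reward. What remains is $\tilde O(\kappa S/n)$ per step, or $\tilde O(\kappa S^2A)$ in total.

**Large drops.** Clipping ignores transitions to states whose value is far below the current one. A concentration bound that is uniform over tables would charge $\tilde O(BS)$ per pair for them, which is a factor $S$ too much. The drop penalty repays them instead. A counting argument shows that at each level only $O(L^2)$ drops go unpaid.

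**Finding the target.** A phase falls short of its own target by at most $W$ in total. There may be many phases, but those completed well above the certified gain earn a surplus that pays for the refuted ones.

## 5. State Dependence in the Dominant Term

Infinite-horizon bounds have often had a factor $S$ where episodic bounds have $\sqrt S$, and for bounds in terms of the span this loss was eventually removed. For the environmental norm it cannot be.

Call a weakly communicating MDP *flat* if its rewards are deterministic and $h^*$ is constant. A flat MDP has $\mathbb Q^*=\operatorname{sp}(h^*)=0$.

**Theorem 2 (Lower Bounds).** *Let $S\ge6$, $A\ge2$ and $T\ge1$, and fix any algorithm. Let $\mathcal R>0$ bound its expected regret on all flat MDPs.*

*(a) For every $v>0$ there is a weakly communicating MDP with $\mathbb Q^*\le v$ on which its expected regret is at least*

$$\min\Big\{\frac T4,\ \frac{v\,S^2AT}{512\,\mathcal R}\Big\}.$$

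*(b) If $\mathcal R\le S^2A/128$, there is a deterministic weakly communicating MDP on which its expected regret is at least $T/4$.*

*(c) If $\lambda\ge2$ and $T\ge\lambda S^2A$, there is an MDP on which $\mathbb E\sum_{t\le T}R_t\le\min_sV_T^\lambda(s)-\lambda S^2A/256$.*

Part (c) shows that (4) is tight. For the minimax rate, let $\mathcal R$ be the worst expected regret over the class $\{\mathbb Q^*\le v\}$, which contains the flat and the deterministic MDPs. Part (b) gives $\mathcal R\ge\min\{T/4,\ S^2A/128\}$, and part (a) gives $\mathcal R\ge\min\{T/4,\ S\sqrt{vAT}/23\}$. Corollary 1.2 with $\delta=1/(2T)$ matches both.

**Corollary 2.1 (Minimax Regret for the Environmental Norm).** *For all $S\ge6$, $A\ge2$, $T\ge1$ and $v\ge0$, the minimax expected regret over weakly communicating MDPs with $\mathbb Q^*\le v$ is*

$$\tilde\Theta\Big(\min\big\{T,\ S\sqrt{vAT}+S^2A\big\}\Big).$$

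The hard MDP is a slow corridor followed by $\Theta(SA)$ doors. One door leads to a better reward and all others lead back to the start. As usual in minimax bounds, its parameters depend on $T$. The value of the better reward is spread over $\Theta(S)$ rare transitions, so the variance stays small, yet each wrong door forfeits all of it.

We note three consequences.

- **Additive span terms are not uniformly of lower order.** For large $T$, the hardest instances have span of order $\sqrt{vT/A}$. The regret comes from searching the doors, a cost that episodic analyses treat as transient.
- **Domain knowledge matters.** Given a budget $\mathcal R\ge\tilde\Omega(S^2A)$ on flat MDPs, (5) yields regret $\mathcal R+\tilde O(\mathbb Q^*S^2AT/\mathcal R)$ on all weakly communicating ones, and part (a) matches the second term. In particular, the factor $\mathbb Q^{\rm opt}$ in Corollary 1.1 cannot be replaced by its square root.
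- **A $\sqrt{SAT}$ bound on flat MDPs has a cost elsewhere.** An algorithm with regret $\tilde O(\sqrt{SAT})$ on flat MDPs has regret $\tilde\Omega(\min\{T,\ S^{3/2}\sqrt{AT}\})$ on some MDP with $\mathbb Q^*\le1$.

## 6. Problem Dependent Bounds

### 6.1. Bounds using the range among successor states

Suppose $h^*$ has range at most a known $\Phi$ on the successors of each pair $(s,\pi^*(s))$. Then $\mathbb Q^{\rm opt}\le(1+\Phi)^2/4$, and Corollary 1.2 gives regret $\tilde O((1+\Phi)S\sqrt{AT})$ for every $T$. This has the form of the REGAL bound (Bartlett & Tewari, 2009), with the range over all states replaced by the range over one optimal step.

### 6.2. Stochasticity in the system dynamics

**Noiseless optimal behavior.** If $\mathbb Q^{\rm opt}=0$, then $\lambda=1$ gives regret $\tilde O(S^2A)$. This covers deterministic weakly communicating MDPs, where it is tight by Theorem 2(b). It also covers MDPs whose other actions are noisy and arbitrarily close to optimal, since no gap enters the bound.

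**Reliable policies.** Take any finite MDP. Suppose that from every state some policy satisfies

$$\mathbb E\exp\Big(\theta\Big(G-\sum_{t\le T}R_t\Big)\Big)\le e^{\theta^2\sigma^2/2}\qquad\text{for all }\theta\in(0,1].$$

Then $V_T^\lambda\ge G-\sigma^2/(2\lambda)$ everywhere. Tuning $\lambda$ to $\sigma$ in (4) shows that CRAMER collects at least $G-\tilde O(\sigma S\sqrt A+S^2A)$. Up to the additive term, learning costs $S\sqrt A$ times the fluctuation of the policy one competes with.

## 7. Related Literature

The environmental norm is due to Maillard et al. (2014), whose regret bound also involves the diameter and the smallest transition probability. For ergodic MDPs, Talebi & Maillard (2018) obtained a dominant term of order at most $S\sqrt{\mathbb Q^*AT}$, with further terms that depend on mixing. They also gave a lower bound of order $\sqrt{\mathbb Q^*SAT}$. Corollary 2.1 shows that over the whole class the larger rate is the correct one.

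- **Bounds with the span.** Zhang & Ji (2019) and Boone & Zhang (2024) reach the dominant term $\sqrt{\operatorname{sp}(h^*)SAT}$. The closest work to ours is Zamir et al. (2026), who also prove that not knowing the span raises the additive term. On a fixed MDP with $T$ large, these results have a better dependence on $S$ than ours. Theorem 2 shows that this advantage cannot hold uniformly.
- **Episodic bounds.** Zhou et al. (2023) sharpened EULER's guarantee, and Zhou et al. (2026) give bounds free of the horizon. Both assume a known bound on the return of an episode, which plays the role of the span.
- **Other benchmarks.** Risk-sensitive RL (Fei et al., 2020) applies the risk measure to both the learner and the comparator. In (4) it applies to the comparator alone. Hajiabolhassan & Ortner (2023) study constant regret against a given satisfaction level in communicating MDPs.

Several of our tools have known origins. The utility in Appendix A underlies the monotone mean-variance preferences of Maccheroni et al. (2009), and the score is in the spirit of the estimator of Catoni (2012). Updating only the current state comes from real-time search and dynamic programming (Korf, 1990; Barto et al., 1995; Efroni et al., 2019). The compression lemma is a stochastic counterpart of the bound on potentials in energy games (Brim et al., 2011). Chains with resets are classical hard instances (Koenig & Simmons, 1996). Hadiji & Stoltz (2023) prove a trade-off of the same shape as Theorem 2(a) for bandits with unknown range.

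## 8. Future Work and Conclusion

The environmental norm alone controls regret in infinite horizon, at the rate $S\sqrt{\mathbb Q^*AT}$. Behind this is a fact about all finite MDPs: the risk-averse value of the worst starting state can be matched up to $\tilde\Theta(\lambda S^2A)$.

Our lower bound uses actions that lose a great deal of value in one step. We do not know whether the rate $\sqrt{\mathbb Q^*SAT}$ returns when every action gap is also assumed to be small. We have not optimized constants or logarithms.

---

# Appendix

## A. Certified Gains

Write $\bar x=\min\{x,2\lambda\}$ and define the utility

$$U(x)=\bar x-\frac{\bar x^2}{4\lambda}=\lambda\Big(1-\Big(1-\frac x{2\lambda}\Big)_+^2\Big).$$

It is nondecreasing, and constant for $x\ge2\lambda$. Since $(1-z)_+\le\min\{|1-z|,\,e^{-z}\}$, for all $x$ we have

$$U(x)\ge x-\frac{x^2}{4\lambda}\qquad\text{and}\qquad U(x)\ge\lambda\big(1-e^{-x/\lambda}\big).\tag{7}$$

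**Definition 2 (Certified Gain).** A number $g\in[0,1]$ is *certified* if there are a function $h$ and a deterministic stationary policy $\pi$ such that

$$\mathbb E_{s,\pi(s)}\,U\big(R+h(s^+)-h(s)-g\big)\ge0\qquad\text{for all }s.$$

Zero is certified by $h\equiv0$. If $g$ is certified, so is every number in $[0,g]$.

**Lemma 1 (Three Certificates).** *In every MDP, $\min_sV_T^\lambda(s)/T$ is certified. If (1) holds, so are*

$$\Big(g^*-\frac{\mathbb Q^{\rm opt}}{2\lambda}\Big)_+\qquad\text{and}\qquad\Big(g^*-\frac{8(1+\operatorname{sp}(h^*))}{\lambda}\Big)_+.$$

*Proof.* **Risk-averse value.** Let $\mathcal Tf(s)=\max_a\big(-\lambda\ln\mathbb E_{s,a}e^{-(R+f(s^+))/\lambda}\big)$. This operator is monotone and commutes with adding constants. Backward induction gives $V_t^\lambda=\mathcal T^t0$. Put $g=\min_sV_T^\lambda(s)/T\in[0,1]$ and $h=\max_{0\le t<T}(V_t^\lambda-tg)$. Since $V_T^\lambda-Tg\ge0=V_0^\lambda$,

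$$\mathcal Th\ \ge\ g+\max_{1\le t\le T}\big(V_t^\lambda-tg\big)\ \ge\ g+h.$$

So every state has an action with $\mathbb E\,e^{-(R+h(s^+)-h(s)-g)/\lambda}\le1$. Apply the second inequality in (7).

For the other two claims take $\pi=\pi^*$, fix $s$, and let $\eta=R+h^*(s^+)-h^*(s)-g^*$. By (1), $\mathbb E\eta=0$.

**Variance.** Let $\epsilon=\mathbb Q^{\rm opt}/(2\lambda)$. We may assume $\epsilon<g^*\le1$. By (7),

$$\mathbb E\,U(\eta+\epsilon)\ge\epsilon-\frac{\mathbb Q^{\rm opt}+\epsilon^2}{4\lambda}=\frac\epsilon2-\frac{\epsilon^2}{4\lambda}\ge0.$$

So $h^*$ certifies $g^*-\epsilon$.

**Span.** Let $H=1+\operatorname{sp}(h^*)$ and shift $h^*$ into $[0,H-1]$. We may assume $8H/\lambda<g^*$, so that $\lambda>8H$. Put $e=g^*-R\in[-1,1]$ and $\zeta=(h^*(s^+)^2-h^*(s)^2)/\lambda$. Squaring the identity $h^*(s)+\eta=h^*(s^+)-e$ and taking expectations gives

$$\lambda\,\mathbb E\zeta=\mathbb E\eta^2+\mathbb E\big(2e\,h^*(s^+)-e^2\big)\ge\mathbb E\eta^2-2H.$$

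Also $|\zeta|\le\frac{2H}{\lambda}(|\eta|+1)\le\frac14(|\eta|+1)$.

Take $h=h^*+(h^*)^2/\lambda$ and $g=g^*-3H/\lambda$. Their temporal difference is $\xi=\eta+\zeta+3H/\lambda$. Thus $|\xi|\le\frac54|\eta|+\frac58$, and $\xi^2\le4\eta^2+1$. By (7),

$$\lambda\,\mathbb E\,U(\xi)\ge\big(\mathbb E\eta^2+H\big)-\big(\mathbb E\eta^2+\tfrac14\big)\ge0.$$

So $g^*-3H/\lambda$ is certified, and hence so is $g^*-8H/\lambda$. ∎

**Lemma 2 (Compression).** *Let $g_c$ be certified by $(h,\pi)$, and put $g^\circ=g_c-1/T$. There is a function $h^\circ$ with values in $\mathcal G$ such that, for all $s$,*

$$\mathbb E_{s,\pi(s)}\,U(\xi)\ge0,\qquad\text{where }\xi=R+h^\circ(s^+)-h^\circ(s)-g^\circ.\tag{8}$$

*Proof.* Let $v_1<\dots<v_k$ be the distinct values of $h$. Set $\tilde v_1=0$ and $\tilde v_{i+1}=\tilde v_i+\min\{v_{i+1}-v_i,\ 2\lambda+1\}$. Let $\tilde h(s)=\tilde v_i$ when $h(s)=v_i$. Then $0\le\tilde h\le3\lambda S\le B$.

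Consider a transition from $s$ to $s^+$.

- If $h(s^+)\le h(s)$, replacing $h$ by $\tilde h$ can only increase the temporal difference.
- If $h(s^+)>h(s)$ and no gap between the two values was shrunk, the temporal difference is unchanged.
- Otherwise $\tilde h(s^+)-\tilde h(s)\ge2\lambda+1$. Since $R-g_c\ge-1$, the new temporal difference is at least $2\lambda$, where $U$ is maximal.

So $\tilde h$ certifies $g_c$. Let $h^\circ$ be $\tilde h$ rounded down to $\mathcal G$. Rounding lowers a temporal difference by less than $1/T$, and passing from $g_c$ to $g^\circ$ raises it by $1/T$. ∎

In Appendices B–D we fix a certified gain $g_c$, together with $g^\circ$, $h^\circ$ and $\pi$ from Lemma 2.

## B. Failure Events and their Probabilities

We use the following facts about $\psi$, all immediate from its definition:

$$|\psi(x)|\le\tfrac32\big|[x]\big|\le3\kappa,\qquad\psi(x)\ge x-\frac{x^2}{4\kappa}\ \text{ for }x\le2\kappa,\qquad\psi(x)\ge0\ \text{ for }x\ge0.\tag{9}$$

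**Lemma 3 (Concentration).** *Let $\alpha,\ell>0$, and let $Z_1,Z_2,\dots$ be bounded adapted variables with $\alpha Z_j\le1$. Write $\mathbb E_j$ for expectation given the past. With probability at least $1-e^{-\ell}$, for all $n$,*

$$\sum_{j\le n}Z_j\le\sum_{j\le n}\big(\mathbb E_jZ_j+\alpha\,\mathbb E_jZ_j^2\big)+\frac\ell\alpha.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_{j\le n}(\alpha Z_j-\alpha\mathbb E_jZ_j-\alpha^2\mathbb E_jZ_j^2)$ is a supermartingale. Apply Ville's inequality. ∎

Condition on the history at the start of a phase, which fixes its target $g$. The successive outcomes $(R_j,s_j^+)$ of each pair in the phase may be drawn in advance as an i.i.d. sequence. Below, $j$ indexes the visits to one pair and $t$ indexes the steps of the phase.

Let $V_t$ be the table after line 4 at step $t$, and let $\mathbb E_t$ condition on everything up to the choice of the action. Put

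$$m_t=V_t(s_t)+g,\qquad y_t=R_t+V_t(s_{t+1}),\qquad x_t=y_t-m_t,\qquad\chi(x)=[x]-\frac{[x]^2}{8\kappa}.$$

We need four events.

**(E1)** For all $s$ and $n\ge1$, the values $\xi_j$ of the variable (8) at the pair $(s,\pi(s))$ satisfy

$$\frac1n\sum_{j\le n}\psi(\bar\xi_j)+\frac{3\kappa L}n\ \ge\ \mathbb E\bar\xi-\frac{\mathbb E\bar\xi^2}{\kappa}.$$

**(E2)** For all $s$, all levels $i$ and all intervals $J\subseteq\{1,\dots,T\}$, the outcomes of $(s,\pi(s))$ satisfy

$$\sum_{j\in J}\mathbf 1\{R_j+h^\circ(s_j^+)\le i\kappa\}\le2|J|\,p_i(s)+L,\qquad p_i(s)=\mathbb P_{s,\pi(s)}\big(R+h^\circ(s^+)\le i\kappa\big).$$

**(E3)** For all $(s,a)$, all $n\ge1$ and all tables $V$ with values in $\mathcal G$,

$$\frac1n\sum_{j\le n}\psi\big(R_j+V(s_j^+)-V(s)-g\big)\le\mathbb E_{s,a}\,\chi\big(R+V(s^+)-V(s)-g\big)+\frac{36\kappa SL}{n}.$$

**(E4)** For every $\tau$ up to the length of the phase,

$$\sum_{t\le\tau}[x_t]\ \ge\ \sum_{t\le\tau}\mathbb E_t\,\chi(x_t)-8\kappa L.$$

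**Lemma 4 (Failure Probability).** *With probability at least $1-\delta$, events (E1)–(E4) hold in every phase.*

*Proof.* For (E1), apply Lemma 3 to $Z_j=-\psi(\bar\xi_j)$ with $\alpha=1/(3\kappa)$ and $\ell=L$. By (9), $\mathbb E\psi(\bar\xi)\ge\mathbb E\bar\xi-\mathbb E\bar\xi^2/(4\kappa)$ and $\alpha\,\mathbb E\psi(\bar\xi)^2\le3\,\mathbb E\bar\xi^2/(4\kappa)$. The failure probability is at most $Se^{-L}$.

For (E2), a binomial variable $X$ with mean $\mu$ has $\mathbb Ee^X\le e^{(e-1)\mu}$, so $\mathbb P(X>2\mu+L)\le e^{-L}$. The failure probability is at most $S^2T^2e^{-L}$.

For (E3), apply Lemma 3 to the summands with $\alpha=1/(18\kappa)$ and $\ell=2SL$. By (9), $\psi+\alpha\psi^2\le\chi$. There are $(BT+1)^S\le e^{SL}$ tables, so the failure probability is at most $SAe^{-L}$.

For (E4), apply Lemma 3 to $Z_t=-[x_t]$, set to zero once the phase ends, with $\alpha=1/(8\kappa)$ and $\ell=L$.

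The total for one phase is at most $4S^2AT^2e^{-L}\le\delta/T$. Every phase plays at least one step, because its logs start empty. So there are at most $T$ phases. ∎

When the conclusion of Lemma 4 holds, we say that we are *outside the failure event*.

## C. Optimism

For $y\ge0$ and $m\le B+1$, let $N(y,m)$ be the number of integers $i$ with $y\le i\kappa<m-\kappa$. Every such $i$ lies in $\{0,\dots,S-1\}$. If $m-y\le\kappa$ then $N(y,m)=0$. Otherwise, counting the multiples of $\kappa$ in an interval gives $m-y-2\kappa\le\kappa N(y,m)\le m-y$. In both cases,

$$(m-y-2\kappa)_+\ \le\ \kappa N(y,m)\ \le\ \frac{(m-y)_+^2}{\kappa}.\tag{10}$$

**Proposition 1 (Optimism).** *Outside the failure event, a phase with target $g\le g^\circ$ is not refuted.*

*Proof.* We show by induction that $V\ge h^\circ$ throughout the phase. This holds at the start, when $V\equiv B$.

Suppose it has held so far, and that line 4 is executed at $s$. It suffices to show that $F(s,\pi(s))\ge0$ when the entry $V(s)$ is set to $h^\circ(s)$. Line 4 then succeeds and picks a value at least $h^\circ(s)$.

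The claim is clear if the log of $(s,\pi(s))$ is empty. Otherwise, note that $m=h^\circ(s)+g$ is at most $m^\circ=h^\circ(s)+g^\circ$. Hence $R_j+V(s_j^+)-m\ge\xi_j\ge\bar\xi_j$. By (E1) and the monotonicity of $\psi$, the first two terms of (3) sum to at least $\mathbb E\bar\xi-\mathbb E\bar\xi^2/\kappa$.

Each stored $y_j$ was computed from a table above $h^\circ$, so $y_j\ge R_j+h^\circ(s_j^+)$. By (E2), $q_i(s,\pi(s))\le2p_i(s)$. By (10), the drop penalty is therefore at most

$$8\kappa\sum_{i:\,(i+1)\kappa<m^\circ}p_i(s)\ =\ 8\kappa\,\mathbb E\,N\big(R+h^\circ(s^+),\,m^\circ\big)\ \le\ \frac{8\,\mathbb E\bar\xi^2}{\kappa}.$$

Since $\kappa\ge36\lambda$, inequality (8) gives

$$F(s,\pi(s))\ \ge\ \mathbb E\bar\xi-\frac{9\,\mathbb E\bar\xi^2}{\kappa}\ \ge\ \mathbb E\,U(\xi)\ \ge\ 0.\qquad∎$$

## D. Regret Analysis

### D.1. Large drops

**Lemma 5 (Unpaid Drops).** *Let $b_1,\dots,b_n\in\{0,1\}$ with $n\le T$. Let $q^{(j)}$ be the maximum of $(\sum_{k\in J}b_k-L)_+/|J|$ over nonempty intervals $J\subseteq\{1,\dots,j\}$, and let $q^{(0)}=0$. Then*

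$$\sum_{j\le n}\big(b_j-4q^{(j-1)}\big)\le2L^2.$$

*Proof.* Cut the sequence into consecutive blocks, each ending at its $2L$-th one, and a remainder with fewer than $2L$ ones. Each piece contributes at most $2L$ to the sum.

Consider a block of length $\ell$ other than the first, and let $\ell'$ be the length of the shortest earlier block. Throughout the block, $q^{(j-1)}\ge L/\ell'$. Its contribution is thus at most $2L-4L\ell/\ell'$, which is positive only if $\ell<\ell'/2$. The shortest length can halve at most $\log_2T$ times.

Counting the first block and the remainder, the sum is at most $2L(2+\log_2T)$. Finally, $2+\log_2T\le L$. ∎

### D.2. One phase

**Proposition 2 (A Phase Earns its Target).** *Outside the failure event, a phase with any target $g$ that plays $\tau$ steps satisfies $\sum_{t\le\tau}R_t\ge\tau g-W$.*

*Proof.* **Decomposition.** Since $R_t-g=x_t-(V_t(s_{t+1})-V_t(s_t))$,

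$$\sum_{t\le\tau}(R_t-g)=\sum_{t\le\tau}x_t+V_1(s_1)-V_\tau(s_{\tau+1})-\sum_{t=2}^\tau\big(V_{t-1}(s_t)-V_t(s_t)\big).$$

We have $V_1\equiv B$, and each of the $S$ entries decreases by at most $B$ in total. By (10), $x_t\ge[x_t]-\kappa N(y_t,m_t)$. Let $P_t$ be the drop penalty in the score of the pair played at step $t$. Then

$$\sum_{t\le\tau}(R_t-g)\ \ge\ \underbrace{\sum_{t\le\tau}\big([x_t]-P_t\big)}_{\text{clipped part}}\ -\ \underbrace{\sum_{t\le\tau}\big(\kappa N(y_t,m_t)-P_t\big)}_{\text{unpaid drops}}\ -\ \kappa S^2.\tag{11}$$

**Clipped part.** Let $n_t$ be the length of the played pair's log before step $t$. The pair has a nonnegative score. If $n_t\ge1$, then (E3) with $V=V_t$ gives

$$\mathbb E_t\,\chi(x_t)-P_t\ \ge\ -\frac{39\kappa SL}{\max\{n_t,1\}}.$$

This also holds if $n_t=0$, because then $P_t=0$ and $\chi\ge-\frac52\kappa$. Moreover, $\sum_t1/\max\{n_t,1\}\le SA(2+\ln T)\le SAL$. By (E4), the clipped part is at least $-39\kappa S^2AL^2-8\kappa L$.

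**Unpaid drops.** Fix a pair $(s,a)$ and a level $i$, and let $b_j=\mathbf 1\{y_j\le i\kappa\}$ along the log of the pair. At the $j$-th visit, this level contributes $\kappa(b_j-4q^{(j-1)})$ to $\kappa N(y_t,m_t)-P_t$ if $(i+1)\kappa<m_t$, and zero otherwise.

Since $V(s)$ only decreases, the visits with $(i+1)\kappa<m_t$ form an initial segment of the log. Lemma 5 bounds their total contribution by $2\kappa L^2$. Summing over $SA$ pairs and $S$ levels gives at most $2\kappa S^2AL^2$.

Substituting into (11), the shortfall is at most $41\kappa S^2AL^2+8\kappa L+\kappa S^2\le W$. ∎

### D.3. Summing over phases

**Proposition 3.** *Outside the failure event, $\sum_{t\le T}R_t\ge Tg_c-36WL$.*

*Proof.* A phase with $g\le0$ is never refuted. Indeed, while $V\equiv B$ we have $\psi(R_j-g)\ge0$ and $y_j\ge B>i\kappa$ for every level $i$, so all scores are positive and $V$ never moves.

Since $u\le1$, a phase with $d=1$ is therefore never refuted. So $d$ always lies in $\{1,\frac12,\frac14,\dots\}$, and there are no more refuted phases than completed ones. Also, $u>g^\circ$ at all times: this holds initially, and $u$ is only replaced by a refuted target, which exceeds $g^\circ$ by Proposition 1.

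Define the *loss* of a phase with $\tau$ steps as $\tau g^\circ$ minus its total reward. By Proposition 2, the loss is at most

$$\tau\,(g^\circ-u+d)+W.$$

Since $\tau\le2W/d$, every phase has loss at most $3W$. Call a completed phase *far* if $u\ge g^\circ+3d$, and *near* otherwise. A far phase has loss at most $-4W+W=-3W$.

We next count the near phases. Between two completed phases with the same $d$ there is a refuted phase with step $d/2$, which lowers $u$ by $d/2$. A near phase has $u\in(g^\circ,g^\circ+3d)$, so there are at most six near phases for each $d$. A completed phase has $2W/d\le T$, so at most $\log_2T$ values of $d$ occur. Hence $n_{\rm near}\le6\log_2T$.

There are at most $n_{\rm near}+n_{\rm far}$ refuted phases, and at most one phase is cut short at time $T$. The total loss is therefore at most

$$3W(2n_{\rm near}+n_{\rm far}+1)-3Wn_{\rm far}\ \le\ 3W+36W\log_2T.$$

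The claim follows from $Tg_c=Tg^\circ+1$ and $L\ge2+\log_2T$. ∎

**Proof of Theorem 1.** Let $g_c$ be the largest of the certified gains that Lemma 1 provides for the given MDP. Apply Lemma 4 and Proposition 3. ∎

## E. Lower Bounds

### E.1. The construction

Fix $\epsilon\in(0,\frac12]$ and $p\in(0,1]$, and let $n=\lfloor(S-2)/2\rfloor\ge S/4$. The states are a home state $o$, corridor states $c_1,\dots,c_n$, door states $c_{n+1},\dots,c_{2n}$, a treasure state $\star$, and one spare state if $S$ is odd. The agent starts at $o$.

In the MDP $M_0$, every action yields reward $\frac12$ and leads to $o$, except for action 1 in the following states:

- At $o$, it leads to $c_1$.
- At $c_i$ with $i\le n$, it yields reward $\frac12-\epsilon$. It leads to $c_{i+1}$ with probability $p$ and otherwise stays at $c_i$.
- At $c_i$ with $n<i<2n$, it leads to $c_{i+1}$.

A *door* is a pair $(c_i,a)$ with $i>n$ and $a\ne1$. There are $D=n(A-1)$ doors, and $nD\ge S^2A/32$. For a door $z$, the MDP $M_z$ differs from $M_0$ in two ways: $z$ leads to $\star$, and action 1 at $\star$ stays there with reward $\frac12+\epsilon$.

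All these MDPs are weakly communicating. The MDP $M_0$ is flat, since $g^*=\frac12$ and $h^*\equiv0$ solve (1).

In $M_z$ we have $g^*=\frac12+\epsilon$. Every step outside $\star$ has a positive cost $g^*-R$, and $-h^*(s)$ is the least expected cost of reaching $\star$ from $s$. Every route from $o$ to $\star$ passes through each corridor state, so $h^*(o)<h^*(c_i)$ and action 1 is optimal at $c_i$ for $i\le n$. Equation (1) then gives $h^*(c_{i+1})-h^*(c_i)=2\epsilon/p$. All other pairs are deterministic, so

$$\mathbb Q^*(M_z)=\frac{4\epsilon^2(1-p)}{p}.\tag{12}$$

**Lemma 6 (An Untried Door).** *If an algorithm has expected regret at most $\epsilon nD/(2p)$ in $M_0$, then it has expected regret at least $\epsilon T/2$ in some $M_z$.*

*Proof.* In $M_0$ the regret equals $\epsilon Y$, where $Y$ counts the plays of action 1 in the corridor. The expected number of successful corridor moves is thus $p\,\mathbb EY\le nD/2$. Each trial of a door returns the agent to $o$ and requires $n$ successful moves since it last left $o$. So the expected number of trials is at most $D/2$, and some door $z$ is tried with probability at most $\frac12$.

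The runs in $M_0$ and $M_z$ can be coupled to agree until $z$ is tried. In $M_z$ the regret is always nonnegative, and it is at least $\epsilon T$ if $z$ is never tried. ∎

### E.2. Proof of Theorem 2

**(a)** Take

$$\epsilon=\min\Big\{\frac12,\ \frac{v\,nD}{8\mathcal R}\Big\},\qquad p=\min\Big\{1,\ \frac{\epsilon\,nD}{2\mathcal R}\Big\}.$$

Then $\mathcal R\le\epsilon nD/(2p)$. By Lemma 6, some $M_z$ has expected regret at least $\epsilon T/2\ge\min\{T/4,\ vS^2AT/(512\mathcal R)\}$. By (12), its environmental norm is zero if $p=1$, and otherwise is at most $4\epsilon^2/p=8\epsilon\mathcal R/(nD)\le v$.

**(b)** Take $\epsilon=\frac12$ and $p=1$, so that every $M_z$ is deterministic. Since $\mathcal R\le S^2A/128\le nD/4$, Lemma 6 applies.

**(c)** Take $\epsilon=\frac12$ and $p=2/\lambda$. In $M_0$ we have $V_T^\lambda\equiv T/2=Tg^*$. If the expected regret there exceeds $\lambda nD/8\ge\lambda S^2A/256$, we are done. Otherwise Lemma 6 gives an $M_z$, with $g^*=1$, in which the expected total reward is at most $3T/4$.

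From any state of $M_z$, consider the policy that goes home, crosses the corridor, takes door $z$ and stays at $\star$. Relative to a reward of 1 per step, it loses at most $S$ outside the corridor. Inside, it loses at most the sum of $n$ independent geometric waiting times $X$, each with

$$\mathbb E\,e^{X/\lambda}=\frac{p}{p-(1-e^{-1/\lambda})}\le\frac{p}{p-1/\lambda}=2.$$

Hence $V_T^\lambda(s)\ge T-S-\lambda n\ln2\ge T-2\lambda S$ for every $s$. Since $T\ge\lambda S^2A$ and $SA\ge12$, the algorithm falls short of $\min_sV_T^\lambda(s)$ by at least $T/4-2\lambda S\ge\lambda S^2A/12$. ∎
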